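# A nearly tight max-flow min-multicut theorem for directed planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in a directed planar graph with $k$ source-sink pairs, the minimum multicut exceeds the maximum multicommodity flow by a factor of at most $O(\log k\log\log k)$, and that the factor can be $\Omega(\log k/\log\log k)$. The lower bound holds even in acyclic graphs of treewidth three, so the constant bound for undirected planar graphs has no directed analogue. The upper bound improves on $O(\log^2 n)$, allows vertex capacities, and holds in every class of graphs that excludes a fixed minor.

## 1 Introduction

Suppose a directed graph with capacities must carry $k$ commodities, the $i$th from a source $s_i$ to a sink $t_i$. The *maximum multiflow problem* asks for the largest total amount that can be routed within the capacities. The *minimum multicut problem* asks for the cheapest set of arcs, or of capacitated vertices, whose removal leaves no $s_i$-to-$t_i$ path for any $i$. Section 4.2 gives the formal definitions.

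For one commodity the two optima are equal [11], and in a planar graph Borradaile and Klein find them in $O(n\log n)$ time [3]. With several commodities the multicut can be larger than the flow. The worst-case ratio is called the *flow-cut gap*. In undirected graphs, planarity reduces the gap from $\Theta(\log k)$ to a constant [12, 15, 23]. We show that the gap of directed planar graphs is not constant, and we determine it up to factors of $\log\log k$.

Throughout, $n$ is the number of vertices plus the number of arcs. Planarity, treewidth and minors refer to the underlying undirected graph.

**Theorem 1.1 (Lower Bound).** *For every integer $q\ge2$ there is an acyclic planar network of treewidth at most three, with arc capacities only, $k<q^q$ and $n=O(q^q)$, whose minimum multicut is at least $(1-1/e)\,q$ times its maximum multiflow. Hence the flow-cut gap of directed planar graphs is $\Omega(\log k/\log\log k)$ and $\Omega(\log n/\log\log n)$.*

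**Theorem 1.2 (Upper Bound).** *For every $h$ there is a constant $C_h$ with the following property. In a directed network with no $K_h$ minor, with capacities on arcs and vertices and with $k\ge4$ commodities, the minimum multicut is at most $C_h\log k\log\log k$ times the maximum multiflow. For fixed $h$, a randomized polynomial-time algorithm finds a multicut whose expected capacity is within this bound.*

Planar graphs have no $K_5$ minor, so Theorem 1.2 applies to them. The two bounds differ by a factor of $O((\log\log k)^2)$, which we do not remove.

## 2 Flow-cut gaps in general graphs

Garg, Vazirani and Yannakakis [12] proved that the gap in undirected graphs is $\Theta(\log k)$. Directed graphs behave much worse. Saks, Samorodnitsky and Zosin [21] showed that the gap can be arbitrarily close to the trivial bound $k$, and Chuzhoy and Khanna [7] showed that it can be polynomial in $n$.

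One special case is central to this paper. In the *linear cut problem*, terminals $x_1,\dots,x_k$ are given, and all $x_i$-to-$x_j$ paths with $i<j$ must be destroyed. Erbacher, Jaeger, Talele and Teutsch [10] introduced the problem, and Chekuri and Madan [6] studied it further. Cutting between the first and second halves of the terminals and recursing gives an $O(\log k)$-approximation, the best ratio we know of. On the way to Theorem 1.2 we obtain $O(\log\log k)$ in arbitrary directed graphs (Corollary 7.3).

A related ratio compares the sparsest cut with the maximum concurrent flow. We call it the *concurrent gap*.

## 3 History of planar flow-cut gaps

For a single commodity, near-linear-time planar algorithms extend to vertex capacities [13] and to many sources and sinks [4]. These were the two questions with which [3] closed. In both settings the maximum flow still equals the minimum cut.

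For many commodities, the basic tool is the 1993 decomposition of Klein, Plotkin and Rao [15]. Tardos and Vazirani [23] deduced from it that the flow-cut gap of undirected graphs excluding a fixed minor is constant. In 1999, Rao [18] bounded the concurrent gap of undirected planar graphs by $O(\sqrt{\log n})$.

Directed results came later. Mémoli, Sidiropoulos and Sridhar [17] proved an $O(\log n)$ bound for bounded treewidth. Salmasi, Sidiropoulos and Sridhar [22] obtained constant bounds for series-parallel graphs and for bounded pathwidth. In 2021, Kawarabayashi and Sidiropoulos [14] gave the first polylogarithmic bounds for directed planar graphs: $O(\log^2n)$ for the flow-cut gap and $O(\log^3n)$ for the concurrent gap. In 2026, Chekuri and Jain [5] extended these to vertex capacities and pointed to the problem of finding tight bounds.

To our knowledge, no superconstant lower bound was known for directed planar graphs, and no polylogarithmic upper bound was known for an arbitrary excluded minor.

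| Year | Restriction | Gap | Reference |
|---|---|---|---|
| 1993 | undirected, excluded minor | $O(1)$ | [15, 23] |
| 2018 | directed, bounded treewidth | $O(\log n)$ | [17] |
| 2019 | directed, series-parallel or bounded pathwidth | $O(1)$ | [22] |
| 2021 | directed planar | $O(\log^2n)$ | [14] |
| 2026 | directed planar, vertex capacities | $O(\log^2n)$ | [5] |
| | directed planar, acyclic, treewidth three | $\Omega(\log k/\log\log k)$ | Theorem 1.1 |
| | directed, excluded minor, vertex capacities | $O(\log k\log\log k)$ | Theorem 1.2 |

Table 1: Flow-cut gaps in restricted graphs

We also show that the concurrent gap of directed planar graphs is $\Omega(\log n/\log\log n)$ and $O(\log n\log k\log\log k)$ (Corollaries 5.3 and 6.5). By Rao's bound, it is therefore asymptotically larger than in undirected planar graphs.

### 3.1 Toward a logarithmic bound

The algorithm of [14] builds on Thorup's decomposition [24], which recursively separates a planar graph along short directed paths. It loses one logarithm to the depth of the recursion and another in handling each path. Our lower bound shows that a loss of nearly one logarithm is unavoidable. Our upper bound follows the same outline with two changes.

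First, we handle a short path at a cost of $O(\log\log k)$. The problem reduces to one with nested sets of sources, which we solve by binary search. Each step of the search sets aside a band of vertices that no later step needs to consider. A vertex at risk of being cut is likely to fall in that band.

Second, we show that an entire root path of Thorup's spanning tree can be handled at the same cost, however long it is. This lets us build a new tree at every level of the recursion. For excluded minors this is necessary, because the tree must be chosen after a few apex vertices have been removed.

## 4 Preliminaries

### 4.1 Graphs

The words *connected*, *component*, *neighbor* and *spanning tree* refer to the underlying undirected graph. A *root path* of a rooted tree is the path from some vertex to the root. We write $N(C)$ for the set of vertices outside $C$ that have a neighbor in $C$. We write $\log$ for the base-two logarithm.

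### 4.2 Multiflows and multicuts

A *network* is a directed graph with a capacity $c(\cdot)\in[0,\infty]$ on each arc and vertex, together with $k$ *commodities* $(s_i,t_i)$, where $s_i\neq t_i$. The vertices $s_i$ and $t_i$ are *terminals*. A *demand path* is a directed $s_i$-to-$t_i$ path for some $i$. We assume that every commodity has a demand path and that every demand path contains an arc or vertex of finite capacity.

A *multiflow* assigns nonnegative amounts to demand paths so that the total through each arc and vertex is at most its capacity. Its *value* is the sum of the amounts. A set $F$ of arcs and vertices *separates* commodity $i$ if it meets every directed $s_i$-to-$t_i$ path. It is a *multicut* if it separates every commodity.

Now suppose that commodity $i$ also has a *demand* $\omega_i>0$. The *maximum concurrent flow* is the largest $\lambda$ such that some multiflow routes $\lambda\omega_i$ units of commodity $i$ for every $i$. The *sparsity* of $F$ is $c(F)$ divided by the total demand that $F$ separates.

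For the upper bounds, we subdivide every arc and give its capacity to the new vertex. For $h\ge4$ this creates no $K_h$ minor. Except in Section 5, we therefore assume that only vertices have capacities.

Given *lengths* $\ell(v)\ge0$, the length of a path is the sum of the lengths of its vertices, including both ends. We write $dist(S,v)$ for the minimum length of a directed path from $S$ to $v$, or $\infty$ if there is none. The *volume* of $\ell$ is $\sum_vc(v)\ell(v)$, where $\infty\cdot0=0$. Linear programming duality gives the following standard fact.

**Theorem 4.1 (Duality).** *The maximum multiflow value equals the minimum volume of lengths satisfying $dist(s_i,t_i)\ge1$ for all $i$. The maximum concurrent flow equals the minimum volume of lengths satisfying $\sum_i\omega_i\,dist(s_i,t_i)\ge1$. Optimal lengths can be computed in polynomial time.*

### 4.3 Spheres

Fix a vertex set $S$, and give each vertex $v$ the interval

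$$I(v)=\big[\,dist(S,v)-\ell(v),\ dist(S,v)\,\big).$$

For $r\ge0$, the *sphere* of radius $r$ about $S$ consists of the vertices $v$ with $r\in I(v)$. A vertex $v$ is *inside* the sphere if $dist(S,v)\le r$, and *outside* if $dist(S,v)-\ell(v)>r$. Every vertex is either inside, on, or outside the sphere. No vertex of $S$ is outside.

**Lemma 4.2.** *Suppose a directed path avoids a sphere. If it starts inside the sphere, it lies entirely inside. If it ends outside the sphere, it lies entirely outside.*

*Proof.* For every arc $uv$ we have $dist(S,v)-\ell(v)\le dist(S,u)$. So no arc goes from the inside to the outside. □

### 4.4 Tree decompositions

The *torso* of a bag $B$ in a tree decomposition of $G$ is obtained from $G[B]$ by making the intersection of $B$ with each adjacent bag a clique. We use three standard facts.

**Fact 1.** Every clique of $G$ is contained in a bag.

**Fact 2.** For every vertex set $X$ there is a bag $B$ such that each component of $G-B$ contains at most $|X|/2$ vertices of $X$.

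**Fact 3.** For every bag $B$ and every component $C$ of $G-B$, the set $N(C)$ is a clique in the torso of $B$.

The next lemma is the construction of Eppstein [9] and of Dujmović, Morin and Wood [8], which extends the planar argument of Lipton and Tarjan [16]. We include the proof because we need it for arbitrary spanning trees.

**Lemma 4.3.** *Let $G$ be a connected graph of Euler genus $g$, and let $T$ be a rooted spanning tree. Then $G$ has a tree decomposition in which every bag is a union of at most $2g+3$ root paths.*

*Proof.* We may assume that $G$ is simple and has at least three vertices. Take a cellular embedding of Euler genus $g$, and add edges, possibly loops or parallel edges, until every face is a triangle. Among the edges not in $T$, choose a set that forms a spanning tree $T^*$ of the dual. By Euler's formula, exactly $g$ edges belong to neither tree. Call them *leftover*.

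The decomposition is indexed by $T^*$. The bag of a face is the union of the root paths of its three corners and of the ends of all leftover edges. Every edge has both ends in some bag.

Fix a vertex $v$, and let $T_v$ be the subtree rooted at $v$. If $T_v$ contains an end of a leftover edge, then $v$ is in every bag. Otherwise $v$ is in the bags of exactly those faces that have a corner in $T_v$. A closed curve running closely around $T_v$ visits exactly these faces. It crosses the parent edge of $v$ at most once, and every other edge it crosses belongs to $T^*$. So these faces are connected in $T^*$. □

### 4.5 Separators

A graph $J$ is *$\alpha$-almost-embeddable* if $J=G_0\cup G_1\cup\dots\cup G_p$, where $p\le\alpha$ and the following hold.

- $G_0$ is embedded in a surface of Euler genus at most $\alpha$, and $G_1,\dots,G_p$ are pairwise disjoint.
- The surface contains disjoint closed disks $D_1,\dots,D_p$. The disk $D_i$ meets $G_0$ exactly in the vertices common to $G_0$ and $G_i$. These *attachment vertices* $x_{i,1},x_{i,2},\dots$ occur in that order on the boundary of $D_i$.
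- $G_i$ has a path decomposition $B_{i,1},B_{i,2},\dots$ with $x_{i,j}\in B_{i,j}$ and $|B_{i,j}|\le\alpha$.

**Theorem 4.4 (Robertson and Seymour [19]).** *For every $h$ there is an $\alpha$ such that every graph with no $K_h$ minor has a tree decomposition in which each torso becomes $\alpha$-almost-embeddable after the deletion of at most $\alpha$ vertices.*

Abraham and Gavoille [1] used this theorem to separate undirected graphs along shortest paths. We need a version for arbitrary spanning trees, and we adapt arguments from [1, 8] to obtain it.

**Lemma 4.5.** *Let $J'$ be a connected subgraph of an $\alpha$-almost-embeddable graph, and let $T$ be a rooted spanning tree of $J'$. Then $J'$ has a tree decomposition in which every bag is covered by at most $(6\alpha+3)(\alpha+1)$ root paths.*

*Proof.* Start with $J'\cap G_0$ together with all attachment vertices. Within each disk $D_i$, draw the path $x_{i,1}x_{i,2}\cdots$ and a new *hub* vertex adjacent to all vertices of that path.

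Make each attachment vertex a child of its hub. Any other vertex of $J'\cap G_0$ has all its edges in $G_0$, so it can keep its parent in $T$, if it has one. This gives a spanning forest with at most $\alpha+1$ roots. Join these roots to one new root vertex, adding at most $\alpha$ handles to the surface. The result is a graph $G^+$ of Euler genus at most $3\alpha$ with a rooted spanning tree $T^+$.

Apply Lemma 4.3 to $G^+$ and $T^+$. In each bag, replace every $x_{i,j}$ by $B_{i,j}$, and then discard the vertices not in $J'$. Every vertex and edge of $J'$ is now in some bag. For a vertex $w$ of $G_i$, the vertices $x_{i,j}$ with $w\in B_{i,j}$ form a path in $G^+$, so the bags containing $w$ form a subtree. We therefore have a tree decomposition of $J'$.

A root path of $T^+$ contains at most one attachment vertex, and its vertices in $J'$ lie on a root path of $T$. After the replacement, it is covered by $\alpha+1$ root paths of $T$. Each bag comes from at most $6\alpha+3$ root paths of $T^+$. □

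**Lemma 4.6 (Separator Lemma).** *For every $h$ there is a $\sigma$ with the following property. Let $K$ have no $K_h$ minor, and let $X\subseteq V(K)$. Then there is a set $Z$ of at most $\sigma$ vertices such that, however rooted spanning trees are chosen for the components of $K-Z$, deleting $Z$ and at most $\sigma$ suitable root paths leaves no component with more than $|X|/2$ vertices of $X$. If $K$ is planar, we can take $Z=\emptyset$ and $\sigma=3$.*

*Proof.* The planar case follows from Lemma 4.3 and Fact 2.

In general, take the decomposition of Theorem 4.4, and choose a bag $B$ by Fact 2. Let $Z\subseteq B$ be a set of at most $\alpha$ vertices whose deletion from the torso of $B$ leaves an $\alpha$-almost-embeddable graph $J$.

At most one component $K'$ of $K-Z$ has more than $|X|/2$ vertices of $X$. We may assume that there is one. By the choice of $B$, it meets $B$. Let $T$ be its given spanning tree, and let $J'$ be the subgraph of $J$ induced by $B\cap V(K')$.

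Define the parent of a vertex of $J'$ to be its nearest proper ancestor in $T$ that lies in $B$. By Fact 3, a vertex and its parent are adjacent in $J'$. If several vertices have no parent, they all lie in $N(C_0)$, where $C_0$ is the component of $K-B$ containing the root of $T$. They then form a clique, and we make one of them the parent of the others.

This defines a rooted spanning tree of $J'$, each of whose root paths is covered by two root paths of $T$. By Lemma 4.5, $J'$ has a tree decomposition whose bags are covered by at most $\sigma=2(6\alpha+3)(\alpha+1)$ root paths of $T$.

For each component $C$ of $K'-B$, the set $N(C)\setminus Z$ is a clique of $J'$, so it lies in some bag. Attach the new bag $C\cup(N(C)\setminus Z)$ to that bag. The result is a tree decomposition of $K'$.

By Fact 2, deleting one of its bags leaves no component with more than $|X|/2$ vertices of $X$. If this is the new bag for some $C$, then the adjacent old bag has the same property, because $C$ itself contains at most $|X|/2$ vertices of $X$. Delete the root paths that cover the old bag so obtained. □

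## 5 The lower bound

Fix $q\ge2$. We define graphs $H_0,H_1,\dots,H_q$, each with a *left pole* and a *right pole*. The graph $H_0$ is a single arc from its left pole to its right pole. Copies of this arc are called *rungs*.

To build $H_j$:

- Take $q$ disjoint copies of $H_{j-1}$, with left poles $a_1,\dots,a_q$ and right poles $b_1,\dots,b_q$.
- Add a new left pole $a$, a new right pole $b$, and the arcs $aa_i$ and $b_ib$ for $1\le i\le q$.
- Add the arcs $b_ia_{i+1}$ for $1\le i<q$.
- Keep the commodities of the copies, and add the commodity $(a_1,b_q)$.

The copies are in parallel for flow that crosses $H_j$ from pole to pole, but in series for the new commodity. The pattern $H_1$ is the Braess graph that Roughgarden [20] used to study selfish routing.

Our network is $H_q$. Every rung has capacity 1, every other arc has capacity $q^q$, and vertices are uncapacitated. A copy of $H_j$ is a *block of level $j$*. For $j\ge1$, its $q$ copies of $H_{j-1}$ are its *children*, and $(a_1,b_q)$ is *its commodity*.

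A block of level $j$ has $q^j$ rungs, and there are $q^{q-j}$ such blocks. Hence $k=(q^q-1)/(q-1)$ and $n=O(q^q)$.

**Lemma 5.1.** *$H_q$ is planar and acyclic, and has treewidth at most three.*

*Proof.* We use induction on $j$.

Draw each copy of $H_{j-1}$ in a box, with its poles on the left and right sides, and stack the boxes. Put $a$ to the left of the stack and $b$ to the right. Draw $b_ia_{i+1}$ in the space between boxes $i$ and $i+1$. This is a planar drawing of $H_j$ of the same form.

The order $a$, first copy, …, last copy, $b$ shows that $H_j$ is acyclic.

Finally, arrange the bags $\{a,b,a_i,b_i\}$ and $\{a,b,b_i,a_{i+1}\}$ alternately along a path. By induction, the $i$th copy has a decomposition of width at most three with a bag containing both of its poles. Attach that bag to $\{a,b,a_i,b_i\}$. □

Let $F$ be a set of rungs. A block is *severed* if all of its rungs are in $F$.

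**Lemma 5.2.** *Every demand path contains at least $q$ rungs. If $F$ separates the commodity of a block, then some child of that block is severed.*

*Proof.* Arcs enter a block only at its left pole and leave only at its right pole. The left pole reaches the right pole and $H_q$ is acyclic, so a path that leaves a block never returns to it.

Within a block, no arc enters $a$ and no arc leaves $b$. An $a_1$-to-$b_q$ path therefore crosses each of the $q$ children from left pole to right pole. By induction on the level, every such crossing contains a rung.

Also by induction, each rung of a block lies on a pole-to-pole path of that block that contains no other rung. If no child is severed, then each child has a pole-to-pole path that avoids $F$. Joining these paths by the arcs $b_ia_{i+1}$ gives an $a_1$-to-$b_q$ path that avoids $F$. □

*Proof of Theorem 1.1.* The rungs have total capacity $q^q$, and each unit of flow uses at least $q$ of them. So the maximum multiflow is at most $q^{q-1}$.

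Let $F$ be a multicut. If it contains an arc that is not a rung, then $c(F)\ge q^q$. Otherwise, by Lemma 5.2, every block of positive level has a severed child. By induction, a block of level $j$ has at most $(q-1)^j$ rungs outside $F$. In both cases,

$$c(F)\ \ge\ q^q-(q-1)^q\ \ge\ (1-1/e)\,q^q .$$

The ratio is thus at least $(1-1/e)q$. For the asymptotic statements, take $q$ as large as the permitted value of $k$ or $n$ allows. □

**Corollary 5.3.** *The concurrent gap of acyclic planar graphs of treewidth at most three is $\Omega(\log n/\log\log n)$.*

*Proof.* Give the commodity of each block of level $j$ the demand $q^{j-1}$. Each of the $q$ positive levels then has total demand $q^{q-1}$, so the total demand is $q^q$. The maximum concurrent flow is therefore at most $1/q$.

A set containing an arc that is not a rung has sparsity at least 1. Let $F$ be a set of rungs. We bound the demand that it separates in two parts.

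*Severed blocks.* The demand of a block is $1/q$ times its number of rungs. The severed blocks of one level are disjoint, so they contribute at most $|F|/q$. All levels together contribute at most $|F|$.

*Unsevered blocks.* If the commodity of such a block is separated, charge its demand to a severed child. The demand equals the number of rungs of that child. The charged children are distinct maximal severed blocks, so they are disjoint. These blocks also contribute at most $|F|$.

Every set therefore has sparsity at least $1/2$, and the gap is at least $q/2$. □

## 6 The multicut algorithm

We present an algorithm that rounds lengths satisfying $dist(s_i,t_i)\ge1$ to a random multicut. A random vertex set $F$ has *rate* $\beta$ if

$$\Pr[v\in F]\le\beta\,\ell(v)\qquad\text{for every vertex }v.$$

The expected capacity of such a set is at most $\beta$ times the volume of $\ell$. Rates add when we take unions. For the rest of the paper, let

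$$d=\lceil\log(k+1)\rceil,\qquad \gamma=\ln(d+1).$$

The algorithm, MULTICUT, first puts every vertex of length greater than $1/3$ into $F$ and removes it from the graph. It then calls DIVIDE on each remaining component.

**DIVIDE($K$)**

- Let $X$ be the set of terminals in $K$. If $|X|\le1$, return.
- Choose $Z$ by the Separator Lemma. Cut all demand paths in $K$ that meet $Z$. (Section 6.1)
- Build a *layered tree* in each component of $K-Z$, and choose root paths by the Separator Lemma. Cut all demand paths in $K-Z$ that meet these root paths. (Section 6.2)
- Call DIVIDE on each component left by removing $Z$ and the root paths.

To *cut* a family of paths is to add to $F$ a set that meets all of them. The separator itself is not added to $F$.

Both cutting steps rely on the following theorem, which we prove in Section 7. It does not require planarity.

**Theorem 6.1 (Nesting Theorem).** *In a directed graph with vertex lengths, let $S_1\subseteq\dots\subseteq S_m$ be vertex sets, where $m\le k$. Let $y_1,\dots,y_m$ be vertices with $dist(S_i,y_i)\ge\Delta>0$ for all $i$. In polynomial time one can sample a set of rate $4\gamma/\Delta$ that always meets every directed $S_i$-to-$y_i$ path, for every $i$.*

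### 6.1 Short directed paths

**Lemma 6.2.** *Let $K$ be a subgraph of the network, and let $P$ be a directed path in $K$ of length at most $1/3$. One can sample a subset of $V(K)$ of rate $24\gamma$ that meets every demand path in $K$ that meets $P$.*

*Proof.* Measure distances in $K$, and consider only the commodities with both terminals in $K$.

For commodity $i$, let $x_i$ be the first vertex of $P$ with $dist(s_i,x_i)<1/3$. Let $S_i$ be the suffix of $P$ starting at $x_i$, and let $S_i'$ be the rest of $P$. If there is no such vertex, $S_i$ is empty.

Every vertex of $S_i'$ is at distance at least $1/3$ from $s_i$. For every $x\in S_i$,

$$1\le dist(s_i,t_i)\le dist(s_i,x_i)+\tfrac13+dist(x,t_i),$$

so $dist(S_i,t_i)\ge1/3$.

The suffixes $S_i$ are nested. Sort them and apply the Nesting Theorem with $y_i=t_i$ and $\Delta=1/3$. The prefixes $S_i'$ are also nested. Apply the theorem to them in the reverse graph, with $y_i=s_i$. The union of the two sets has rate $24\gamma$.

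An $s_i$-to-$t_i$ path that meets $P$ contains either an $S_i$-to-$t_i$ path or an $s_i$-to-$S_i'$ path. In both cases it meets the union. □

Each vertex of $Z$ is by itself a path of length at most $1/3$, so Lemma 6.2 implements the first cutting step of DIVIDE.

### 6.2 Layered trees

Let $K$ be a connected subgraph whose vertices all have length at most $1/3$. We use Thorup's alternating layers [24].

Choose a root $\rho$, and let $V_0=\{\rho\}$. For $j\ge1$, let $dist_j(v)$ be the distance from $V_{j-1}$ to $v$ when the vertices of $V_{j-1}$ are given length zero. This distance is measured in $K$ when $j$ is odd, and in the reverse of $K$ when $j$ is even. Let

$$V_j=\{v: dist_j(v)\le1/3\}.$$

Every neighbor of a vertex of $V_j$ lies in $V_{j+2}$, so these sets eventually exhaust $K$. Let $layer(v)$ be the least $j$ with $v\in V_j$.

For each $j\ge1$, take a shortest-path forest for $dist_j$ whose roots are the vertices of $V_{j-1}$. Give each vertex of layer $j$ its parent in that forest. The result is a spanning tree rooted at $\rho$, the *layered tree*.

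Layers never increase along a path toward the root. The vertices of a root path in any one layer therefore form a directed path, in one direction or the other, of length at most $1/3$.

**Lemma 6.3.** *One can sample a subset of $V(K)$ of rate $9$ such that, on every directed path in $K$ that avoids it, the layers of any two vertices differ by at most two.*

*Proof.* Choose $r$ uniformly from $[0,1/3)$. For every $j\ge1$, take the sphere of radius $r$ about $V_{j-1}$, using the lengths and direction that define $dist_j$. The sampled set is the union of these spheres.

A vertex $v$ on the $j$th sphere is not in $V_{j-1}$. Its predecessor on a shortest path has distance at most $r$, and so lies in $V_j$. Hence $j\le layer(v)\le j+2$. Only three spheres can contain $v$, and each does so with probability at most $3\ell(v)$.

Suppose $x$ precedes $y$ on a directed path that avoids all the spheres. Let $j$ be the least odd integer greater than $layer(x)$. Then $x$ is inside the $j$th sphere, and by Lemma 4.2 so is $y$. Thus $layer(y)\le j\le layer(x)+2$. The same argument in the reverse graph, with the least even integer greater than $layer(y)$, gives $layer(x)\le layer(y)+2$. □

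**Lemma 6.4.** *Let $Q$ be a root path of the layered tree of $K$. One can sample a subset of $V(K)$ of rate $9+120\gamma$ that meets every demand path in $K$ that meets $Q$.*

*Proof.* Let $Q_j$ be the part of $Q$ in layer $j$, and let $W_j$ be the subgraph of $K$ induced by layers $j-2,\dots,j+2$. Take the set of Lemma 6.3. For each nonempty $Q_j$, add the set that Lemma 6.2 gives for the path $Q_j$ in the graph $W_j$.

Each vertex belongs to at most five of the graphs $W_j$, so the rate is $9+5\cdot24\gamma$.

A demand path that meets $Q_j$ and avoids the set of Lemma 6.3 lies in $W_j$. It therefore meets the set added for $Q_j$. □

### 6.3 Analysis

*Proof of Theorem 1.2.* We may assume $h\ge4$. Run MULTICUT on optimal lengths from Theorem 4.1.

First we show that $F$ is a multicut. A demand path containing a vertex of length greater than $1/3$ meets $F$. For any other demand path $R$, consider the deepest call DIVIDE($K$) such that $K$ contains $R$. Since $R$ contains two terminals, this call chooses a separator. Since no deeper call contains $R$, the path meets that separator.

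If $R$ meets $Z$, it is cut by Lemma 6.2. Otherwise it lies in one component of $K-Z$ and meets a chosen root path of that component. It is then cut by Lemma 6.4.

Next we bound the rate. The initial step has rate 3. The separators are chosen deterministically, and each one at least halves the number of terminals. A vertex therefore takes part in at most $1+\log k$ calls that choose a separator. The rate of $F$ is at most

$$\beta=3+(1+\log k)\,\sigma\,(9+144\gamma)=O(\sigma\log k\log\log k).$$

By Theorem 4.1, the expected capacity of $F$ is at most $\beta$ times the maximum multiflow.

For fixed $h$, a separator can be found in polynomial time by trying every set $Z$ of at most $\sigma$ vertices and every choice of at most $\sigma$ root paths. The algorithm never needs to compute the decomposition of Theorem 4.4. □

The bound on the concurrent gap follows by the usual summation over distance scales.

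**Corollary 6.5.** *For fixed $h$ and for $k\ge4$, the concurrent gap of directed networks with no $K_h$ minor is $O(\log n\log k\log\log k)$.*

*Proof.* Let $\ell$ be optimal lengths for the concurrent problem, of volume $\lambda$, and let $\phi$ be the minimum sparsity. For each $\tau=2^j$ with $j\in\mathbb Z$, let $\Omega_\tau$ be the total demand of the commodities with $dist(s_i,t_i)\ge\tau$. Then

$$\sum_\tau\tau\,\Omega_\tau\ \ge\ \sum_i\omega_i\,dist(s_i,t_i)\ \ge\ 1.$$

Define $\ell_\tau(v)=0$ if $\ell(v)<\tau/(2n)$, and $\ell_\tau(v)=2\ell(v)/\tau$ otherwise. Under $\ell_\tau$, the commodities counted by $\Omega_\tau$ have distance at least 1. So MULTICUT separates them with a set $F_\tau$ satisfying $\Pr[v\in F_\tau]\le\min\{1,\beta\ell_\tau(v)\}$.

Consider the sum $\sum_\tau\tau\Pr[v\in F_\tau]$ for a fixed vertex $v$. The scales $\tau\le\ell(v)$ contribute at most $2\ell(v)$ in total. Each of the $O(\log n)$ scales with $\ell(v)<\tau\le2n\ell(v)$ contributes at most $2\beta\ell(v)$. Larger scales contribute nothing. Since $c(F_\tau)\ge\phi\,\Omega_\tau$,

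$$\phi\ \le\ \sum_\tau\tau\,\mathbb E[c(F_\tau)]\ =\ O(\beta\log n)\,\lambda. \qquad\square$$

## 7 Nesting Theorem

In this section we prove Theorem 6.1. The procedure is a binary search on the index $i$. We first show that it cuts all the required paths (Lemma 7.1), and then bound its rate (Lemma 7.2).

A search that cuts one sphere about the median set has depth $d$, and it may charge a vertex at every level. We cut two spheres instead. Paths for smaller indices are trapped inside the inner sphere, and paths for larger indices are trapped outside the outer one. The band between the spheres is needed by neither recursive call, so it can be set aside without being cut.

The width of the band has a truncated exponential distribution, as the radii do in Bartal's partitions [2]. This lets us charge the risk of cutting a vertex to the chance of setting it aside, which happens at most once. The truncation adds a small error per call. A vertex takes part in only $d$ calls, so an exponential parameter of order $(\log d)/\Delta$ suffices.

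Let $\mu=2\gamma/\Delta$, so that $e^{-\mu\Delta/2}=1/(d+1)$. Let $Y$ be a random variable on $[0,\Delta/2)$ with density

$$f(y)=\frac{\mu e^{-\mu y}}{1-e^{-\mu\Delta/2}},$$

and let $f(y)=0$ for $y\ge\Delta/2$. Integration shows that, for every $y\ge0$,

$$f(y)\ \le\ \mu\left(\Pr[Y\ge y]+\frac1d\right), \tag{1}$$

with equality when $y<\Delta/2$.

The procedure takes a vertex set $W$ and an interval $A$ of indices. In the first call, $W$ is the set of all vertices and $A=\{1,\dots,m\}$. Spheres are always measured in the whole graph of Theorem 6.1.

**NESTEDCUT($W,A$)**

1. If $A$ is empty, return. Otherwise let $p$ be a median of $A$.
2. Draw a fresh sample of $Y$. Let the *inner* and *outer* spheres be the spheres about $S_p$ of radii $\Delta/2-Y$ and $\Delta/2+Y$.
3. Add to $F$ the vertices of $W$ that lie on either sphere.
4. Let $W^-$ be the vertices of $W$ inside the inner sphere, and let $W^+$ be those outside the outer sphere.
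5. Call NESTEDCUT($W^-,\{i\in A:i<p\}$) and NESTEDCUT($W^+,\{i\in A:i>p\}$).

**Lemma 7.1.** *For every $i\in A$, every directed $S_i$-to-$y_i$ path contained in $W$ meets the set produced by* NESTEDCUT($W,A$).

*Proof.* We use induction on $|A|$. Let $R$ be such a path, and suppose it avoids both spheres.

*Case 1: $i\le p$.* Since $S_i\subseteq S_p$, the path starts inside the inner sphere. By Lemma 4.2 it lies in $W^-$. If $i=p$, this contradicts $dist(S_p,y_p)\ge\Delta$. If $i<p$, the first recursive call cuts $R$.

*Case 2: $i>p$.* Since $S_p\subseteq S_i$, we have $dist(S_p,y_i)\ge dist(S_i,y_i)\ge\Delta$. So $y_i$ is not inside the outer sphere, and therefore it is outside. By Lemma 4.2 the path lies in $W^+$, and the second recursive call cuts it. □

**Lemma 7.2.** *The set $F$ has rate $2\mu=4\gamma/\Delta$.*

*Proof.* Fix a vertex $v$. Since $W^-$ and $W^+$ are disjoint, the calls with $v\in W$ and $A\neq\emptyset$ lie on one branch of the recursion. There are at most $d$ of them. Say that $v$ *retires* in such a call if it belongs to neither $W^-$ nor $W^+$. It retires at most once.

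Consider one of these calls, and condition on the random choices of its ancestors. Let $\pi$ be the probability that $v$ retires in this call. Let $I(v)$ be the interval of $v$ with respect to $S_p$. It has length $\ell(v)$, or is empty if $v$ is unreachable from $S_p$.

Step 3 adds $v$ only if one of the two radii lies in $I(v)$. This has probability at most

$$\int_{I(v)}f\big(|x-\Delta/2|\big)\,dx .$$

Let $x\in I(v)$. If $Y\ge|x-\Delta/2|$, then $x$ lies between the two radii, so

$$dist(S_p,v)>x\ge\Delta/2-Y\qquad\text{and}\qquad dist(S_p,v)-\ell(v)\le x\le\Delta/2+Y .$$

Then $v$ is neither inside the inner sphere nor outside the outer sphere, so it retires. Hence $\Pr[Y\ge|x-\Delta/2|]\le\pi$. By (1), this call adds $v$ to $F$ with probability at most

$$\mu\,\ell(v)\left(\pi+\frac1d\right).$$

Sum over the calls that contain $v$, and take expectations. The terms $\pi$ sum to the probability that $v$ ever retires, which is at most 1. The terms $1/d$ also sum to at most 1. Therefore $\Pr[v\in F]\le2\mu\,\ell(v)$. □

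The procedure performs one shortest-path computation for each index, so it runs in polynomial time. Together with Lemmas 7.1 and 7.2, this proves the Nesting Theorem.

**Corollary 7.3.** *In an arbitrary directed graph with arc and vertex capacities, the linear cut problem with $k$ terminals has flow-cut gap at most $4\ln\big(1+\lceil\log(k+1)\rceil\big)$. A randomized polynomial-time algorithm achieves this approximation ratio in expectation.*

*Proof.* Take optimal lengths for the commodities $(x_i,x_j)$ with $i<j$. Apply the Nesting Theorem with $S_i=\{x_1,\dots,x_i\}$, $y_i=x_{i+1}$ and $\Delta=1$. □

## 8 Closing Remarks

Three questions remain. The first is the exact order of the planar gap. A constant rate in Lemma 6.2 for planar graphs would give $O(\log k)$, and matching Theorem 1.1 would also require a saving in the recursion.

The second concerns the concurrent gap, where our bounds still differ by roughly a logarithmic factor.

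The third is algorithmic. Theorem 1.1 limits every algorithm whose guarantee is measured against the maximum multiflow, but it is not a hardness result. Can a stronger relaxation give a constant-factor approximation for multicut in directed planar graphs?
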